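\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bphi}{\bm{\phi}}
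\newcommand{\btheta}{\bm{\theta}}
\newcommand{\htheta}{\widehat{\bm{\theta}}}
\newcommand{\hSigma}{\widehat{\bm{\Sigma}}}
\newcommand{\tSigma}{\widetilde{\bm{\Sigma}}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\alg}{HF-O$^2$PS}

\title{\huge A Short Proof of Horizon-free Regret in Adversarial Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ji2023} proved that linear mixture MDPs with adversarial rewards in $[0,1/H]$ and full-information feedback can be learned with regret $\widetilde O\big((d+\log(|\cS|^2|\cA|))\sqrt K+d^2\big)$. Here $H$ is the horizon, $d$ the feature dimension, $K$ the number of episodes, and $\cS,\cA$ the state and action spaces. Their proof solves a coupled recursion over higher moments and imports several lemmas from earlier work. We give a short, self-contained proof of this theorem, for the same algorithm with the same parameters. It treats one episode at a time and rests on two observations: (1) the optimistic values form a \emph{bounded supermartingale} along the trajectory, so their expected total variance is at most $1$, however large the bonuses are; and (2) all levels of the moment estimator are controlled by \emph{one quadratic inequality}, written at the level with the largest discounted bonus. The confidence sets are also justified from first principles. The only concentration result we quote is the maximal inequality for nonnegative supermartingales.
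\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), an agent acts in an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps. \citet{jiang2018} asked whether a long horizon makes learning harder once the return of an episode is normalized to $[0,1]$. For a fixed reward, the cost of the horizon is now known to be at most polylogarithmic, both in tabular MDPs \citep{wang2020,zhang2021a} and in linear mixture MDPs \citep{zhang2021b,kim2022,zhou2022}. Such guarantees are called \emph{horizon-free}. \citet{ji2023} obtained one for adversarial rewards. Their algorithm, \alg, combines mirror descent on occupancy measures with the high-order moment estimator of \citet{zhou2022}.

The analysis of this algorithm is long. For each of $\log_2(4KH)$ powers of the optimistic value function, it tracks a sum of bonuses, a sum of variances, and a martingale made of transition noise and policy noise. These three families are bounded in terms of each other, and a lemma on recursive sequences solves the resulting system. Steps at which a covariance matrix has grown too fast are removed and counted separately. The confidence sets, the summation of bonuses, the martingale bound and the sequence lemma all come from \citet{zhou2022} and \citet{zhang2021b}. This suggests the following question.

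\begin{center}
\emph{Can the horizon-free regret of \alg{} be proved directly, with no recursion over moments?}
\end{center}

We show that it can. The key is to bound the evaluation error of each episode in conditional expectation, and to sum over episodes only at the end. Our contributions are the following.

\begin{itemize}
\item We prove the main theorem of \citet{ji2023} with the algorithm, its parameters and its assumptions unchanged. The constants are explicit and no logarithmic factor is lost.
\item We replace the recursion with three short lemmas about a single episode. Optimism alone bounds the expected total variance by $1$, so the variances no longer depend on the bonuses. The higher-order martingales, the policy noise and the removal of bad steps disappear from the analysis.
\item We prove the required self-normalized Bernstein inequality with one exponential supermartingale. As a result, the proof uses no lemma from \citet{ji2023} or from the papers on which it builds.
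\end{itemize}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\|\xb\|_{\Ab}=(\xb^\top\Ab\xb)^{1/2}$. The point of $[0,1]$ nearest to $x$ is $[x]_{[0,1]}$, and $\ind\{\cdot\}$ is an indicator. Powers of functions are taken pointwise. Logarithms are natural unless a base is shown. The symbol $\widetilde O$ suppresses factors polylogarithmic in $H$, $K$, $1/\delta$ and the norm bound $B$ of Assumption~\ref{ass:linear}.

\section{Related Work}

\paragraph{Horizon-free RL}
Recursions over higher moments appear in \citet{lattimore2012}, and they drive the horizon-free analyses of \citet{zhang2021a,zhang2021b} and \citet{zhou2022}. For a fixed reward, \citet{wang2024} simplified the algorithm by using maximum likelihood, but their analysis still contains such a recursion. The inequality $\mathrm{Var}(X^2)\le4\mathrm{Var}(X)$ for $X\in[0,1]$ is used in tabular problems by \citet{chen2021} and \citet{zhou2023}; we use its version for general powers. Telescoping squared values is the usual proof of the law of total variance \citep{azar2017}. In a Bayesian analysis that covers linear mixture MDPs, \citet{goo2026} telescope in conditional expectation, as we do, and obtain variance bounds that contain the Bellman errors. \citet{zhou2026} bound the expected total deviation of the optimal value function, under any policy, by a potential argument. Our variance lemma is the classical bound on the quadratic variation of a bounded supermartingale, applied to the algorithm's own estimates.

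\paragraph{RL with adversarial reward}
Entropic mirror descent on occupancy measures is due to \citet{zimin2013}, and \citet{rosenberg2019} extended it to unknown transitions. For linear mixture MDPs, \citet{cai2020} and \citet{he2022} analyzed policy optimization. The work closest to ours is \citet{ji2023}. We keep their regret decomposition and their comparison between the two optimistic values, and our mirror descent argument is the standard one. Later work treats dynamic regret \citep{li2024} and the horizon dependence of policy optimization under stage-dependent transitions \citep{li2026}. We are not aware of an earlier proof of the theorem of \citet{ji2023} that avoids the recursion.

\paragraph{RL with linear function approximation}
Value-targeted regression (VTR) was developed by \citet{jia2020} and \citet{ayoub2020}, and its weighted forms by \citet{zhou2021} and \citet{zhou2022}. The last two papers prove self-normalized Bernstein inequalities following the inductive method of \citet{dani2008}. We follow that method too, and we borrow their device of multiplying the noise by the indicator of a confidence event. Our proof is short because it keeps a negative quadratic term that absorbs the variance of the martingale. Similar cancellations underlie reductions from confidence sets to online regression \citep{abbasi2012,chen2026}. Finally, the pairing of a stopped simulation lemma with an elliptical potential over whole episodes appears in the work of \citet{kakade2020} on nonlinear control, where the regret is polynomial in $H$.

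\section{Preliminaries}

The setting is that of \citet{ji2023}.

\subsection{MDPs with adversarial reward}

The state space $\cS$ and action space $\cA$ are finite. Every episode starts at the same state $s_1$ and lasts $H$ steps, all governed by one unknown kernel $\PP(s'|s,a)$. Before episode $k$, the environment picks a reward function $r^k$, possibly depending on the past. The agent, without seeing $r^k$, picks a policy $\pi^k=\{\pi^k_h\}_{h\in[H]}$. The trajectory is generated by $a_h^k\sim\pi_h^k(\cdot|s_h^k)$ and $s_{h+1}^k\sim\PP(\cdot|s_h^k,a_h^k)$. The agent then sees all of $r^k$.

Let $\cF_k$ be the $\sigma$-algebra generated by $r^1,\dots,r^k$ and the first $k-1$ trajectories, and write $\EE_k=\EE[\,\cdot\,|\cF_k]$. Adding $s_1^k,a_1^k,\dots,s_h^k,a_h^k$ to $\cF_k$ gives $\cF_{k,h}$. The $\sigma$-algebra $\cF_{K+1}$ contains the whole interaction.

\subsection{Value function and regret}

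For $V:\cS\to\RR$, put $[\PP V](s,a)=\sum_{s'}\PP(s'|s,a)V(s')$ and $\VV V=\PP V^2-(\PP V)^2$. The values of a policy $\pi$ in episode $k$ are given by $V^\pi_{k,H+1}=0$ and
\[
Q^\pi_{k,h}=r^k+\PP V^\pi_{k,h+1},\qquad V^\pi_{k,h}(s)=\EE_{a\sim\pi_h(\cdot|s)}Q^\pi_{k,h}(s,a).
\]
With $\pi^*$ a maximizer of $\sum_kV^\pi_{k,1}(s_1)$, the regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V^{\pi^*}_{k,1}(s_1)-V^{\pi^k}_{k,1}(s_1)\big).
\]

\begin{assumption}[Uniform reward]\label{ass:reward}
Each $r^k$ maps $\cS\times\cA$ into $[0,1/H]$.
\end{assumption}

\begin{assumption}[Linear mixture MDP]\label{ass:linear}
We have $\PP(s'|s,a)=\la\bphi(s'|s,a),\btheta^*\ra$, where the features $\bphi(s'|s,a)\in\RR^d$ are known and $\|\btheta^*\|_2\le B$. For every $V:\cS\to[0,1]$, the vector $\bphi_V(s,a)=\sum_{s'}\bphi(s'|s,a)V(s')$ has Euclidean norm at most $1$.
\end{assumption}

In particular, $\PP V=\la\bphi_V,\btheta^*\ra$.

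\subsection{Occupancy measure}

For a nonnegative array $z=(z_h(s,a,s'))$, write $z_h(s,a)=\sum_{s'}z_h(s,a,s')$ and $z_h(s)=\sum_az_h(s,a)$. We call $z$ an \emph{occupancy measure} if
\begin{equation}\label{eq:flow}
z_1(s)=\ind\{s=s_1\},\qquad z_{h+1}(s')=\sum_{s,a}z_h(s,a,s')\quad\text{for }h<H.
\end{equation}
Each $z_h$ then has total mass $1$. Define a policy by $\pi_h(a|s)=z_h(s,a)/z_h(s)$ and kernels by $p_h(s'|s,a)=z_h(s,a,s')/z_h(s,a)$, using arbitrary distributions where a denominator vanishes. By \eqref{eq:flow} and induction on $h$, $z_h$ is the law of $(s_h,a_h,s_{h+1})$ when $\pi$ is run under $p$. The expected return of that process for a reward $r$ is therefore
\[
\la z,r\ra:=\sum_{h,s,a}z_h(s,a)r(s,a).
\]
Let $z^*$ be the occupancy measure of $\pi^*$ under $\PP$, so that $\la z^*,r^k\ra=V^{\pi^*}_{k,1}(s_1)$.

\section{The Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} restates \alg{} \citep[Algorithms 1--3]{ji2023}. For $\delta\in(0,1)$, its parameters are
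\begin{equation}\label{eq:param}
M=\lceil\log_2(4KH)\rceil,\quad \xi=\sqrt{d/(KH)},\quad \gamma=d^{-1/4},\quad \lambda=d/B^2,\quad \alpha=H/\sqrt K.
\end{equation}
With these values, its confidence radius is
\begin{equation}\label{eq:beta}
\hbeta_k=12\sqrt{d\iota_k\ell_k}+30\sqrt d\,\ell_k+\sqrt d,
\end{equation}
where $\iota_k=\log(1+kH/(\xi^2d\lambda))$ and $\ell_k=\log\big(32(\log(\gamma^2/\xi)+1)k^2H^2/\delta\big)$. We abbreviate $\beta=\hbeta_K$ and $\iota=\iota_K$.

If $K<d^2$, then any sequence of policies has regret at most $K\le d\sqrt K$. \emph{We therefore assume $K\ge d^2$ in all lemmas and proofs.} Then $\gamma^2/\xi=\sqrt{KH}/d\ge1$, and
\begin{equation}\label{eq:facts}
\ell_k\ge\log(32k^2H^2/\delta),\quad \gamma\le1\le\hbeta_k\le\beta,\quad H\xi^2\le1,\quad H\le4^{M-1},\quad 2M\le\beta^2.
\end{equation}

\begin{algorithm}[t]
\caption{\alg{} \citep{ji2023}}\label{alg:main}
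\begin{algorithmic}[1]
\STATE Start from $z^0\equiv1/(|\cS|^2|\cA|)$, $r^0\equiv0$, and $\hSigma_{1,m}=\lambda\Ib$, $\htheta_{1,m}=\mathbf 0$ for $0\le m<M$.
\FOR{$k=1,\dots,K$}
\STATE Compute $z^k$ by \eqref{eq:omd}, and let $\pi^k$ be its policy.
\STATE Run $\pi^k$ for one episode, then observe $r^k$.
\STATE Compute $Q_{k,h}$ and $V_{k,h}$ for $h=H,\dots,1$ by \eqref{eq:Q}.
\STATE Compute the weights \eqref{eq:sigma} for $h=1,\dots,H$, and update the regressions \eqref{eq:ridge}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{OMD on occupancy measure}

The regression in Section~\ref{sec:vtr} supplies an ellipsoid $\cC_k=\{\btheta:\|\btheta-\htheta_{k,0}\|_{\hSigma_{k,0}}\le\hbeta_k\}$.

\begin{definition}\label{def:D}
The set $\cD_k$ consists of the occupancy measures $z$ such that, for each $(h,s,a)$, some $\btheta\in\cC_k$ satisfies $z_h(s,a,\cdot)=z_h(s,a)\la\bphi(\cdot|s,a),\btheta\ra$.
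\end{definition}

The probability vectors of the form $\la\bphi(\cdot|s,a),\btheta\ra$ with $\btheta\in\cC_k$ form a compact convex set. Definition~\ref{def:D} asks $z_h(s,a,\cdot)$ to lie in the cone over this set, origin included. Since \eqref{eq:flow} is affine, $\cD_k$ is compact and convex.

For nonnegative arrays, let $D(z,w)=\sum_i\big(z_i\log(z_i/w_i)-z_i+w_i\big)\in[0,\infty]$, where $z_i\log(z_i/w_i)=0$ if $z_i=0$. The online mirror descent (OMD) step is
\begin{equation}\label{eq:omd}
w^k_h(s,a,s')=z^{k-1}_h(s,a,s')\,e^{\alpha r^{k-1}(s,a)},\qquad z^k=\mathop{\mathrm{argmin}}_{z\in\cD_k}D(z,w^k).
\end{equation}
If no point of $\cD_k$ has finite divergence, any fixed rule may be used to choose $z^k$. We will see that this does not happen while the confidence sets are valid.

\subsection{VTR with high-order moment estimation}\label{sec:vtr}

The policy $\pi^k$ is evaluated optimistically by $V_{k,H+1}=0$ and
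\begin{equation}\label{eq:Q}
\begin{aligned}
Q_{k,h}&=\Big[r^k+\la\bphi_{V_{k,h+1}},\htheta_{k,0}\ra+\hbeta_k\|\bphi_{V_{k,h+1}}\|_{\hSigma_{k,0}^{-1}}\Big]_{[0,1]},\\
V_{k,h}(s)&=\EE_{a\sim\pi^k_h(\cdot|s)}Q_{k,h}(s,a).
\end{aligned}
\end{equation}
These functions are $\cF_k$-measurable. For $0\le m<M$, level $m$ regresses $y_{k,h,m}=V_{k,h+1}^{2^m}(s^k_{h+1})$ on $\bphi_{k,h,m}=\bphi_{V_{k,h+1}^{2^m}}(s_h^k,a_h^k)$. With pairs $(k,h)$ ordered by time,
\begin{equation}\label{eq:ridge}
\begin{gathered}
\tSigma_{k,h,m}=\lambda\Ib+\sum_{(j,i)<(k,h)}\frac{\bphi_{j,i,m}\bphi_{j,i,m}^\top}{\bar\sigma_{j,i,m}^2},\qquad \hSigma_{k,m}=\tSigma_{k,1,m},\\
\htheta_{k,m}=\hSigma_{k,m}^{-1}\sum_{j<k}\sum_{i=1}^H\frac{y_{j,i,m}\,\bphi_{j,i,m}}{\bar\sigma_{j,i,m}^2}.
\end{gathered}
\end{equation}
The \emph{bonus} and the true \emph{variance} at level $m$ are
\[
b_{k,h,m}=\hbeta_k\|\bphi_{k,h,m}\|_{\hSigma_{k,m}^{-1}},\qquad v_{k,h,m}=[\VV V_{k,h+1}^{2^m}](s_h^k,a_h^k).
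\]
The algorithm estimates this variance from above by $\bar v_{k,h,M-1}=1$ and, for $m\le M-2$, by
\begin{align*}
\bar v_{k,h,m}&=\big[\la\bphi_{k,h,m+1},\htheta_{k,m+1}\ra\big]_{[0,1]}-\big[\la\bphi_{k,h,m},\htheta_{k,m}\ra\big]_{[0,1]}^2+E_{k,h,m},\\
E_{k,h,m}&=\min\{1,2b_{k,h,m}\}+\min\{1,b_{k,h,m+1}\}.
\end{align*}
The regression weights are
\begin{equation}\label{eq:sigma}
\bar\sigma_{k,h,m}^2=\max\Big\{\bar v_{k,h,m},\ \xi^2,\ \gamma^2\|\bphi_{k,h,m}\|_{\tSigma_{k,h,m}^{-1}}\Big\}.
\end{equation}
Since $\|\bphi_{k,h,m}\|_2/\bar\sigma_{k,h,m}\le1/\xi$, the AM--GM inequality for eigenvalues gives
\begin{equation}\label{eq:det}
\log\det(\hSigma_{k,m}/\lambda)\le\log\det(\hSigma_{k+1,m}/\lambda)\le d\iota_k.
\end{equation}

Define the confidence events
\[
\cE_k=\big\{\|\htheta_{k,m}-\btheta^*\|_{\hSigma_{k,m}}\le\hbeta_k\text{ for all }0\le m<M\big\}\in\cF_k,\qquad \cE=\bigcap_{k=1}^K\cE_k.
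\]
On $\cE_k$ we have $\btheta^*\in\cC_k$, and hence $z^*\in\cD_k$. The next lemma records what the bonuses and weights are designed to achieve.

\begin{lemma}\label{lem:step}
\emph{(a)} Suppose that $\btheta\in\cC_k$ and that $\la\bphi(\cdot|s,a),\btheta\ra$ is a probability vector. Put $x=r^k(s,a)+\la\bphi_{V_{k,h+1}}(s,a),\btheta\ra$. Then
\[
\min\{1,x\}\le Q_{k,h}(s,a)\le x+2\hbeta_k\|\bphi_{V_{k,h+1}}(s,a)\|_{\hSigma_{k,0}^{-1}}.
\]
\emph{(b)} On $\cE_k$,
\[
v_{k,h,m}\le\bar\sigma^2_{k,h,m}\le
\begin{cases}
v_{k,h,m}+\xi^2+4b_{k,h,m}+2b_{k,h,m+1},&m\le M-2,\\
1+b_{k,h,m},&m=M-1.
\end{cases}
\]
\end{lemma}

\section{Main Results}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:reward} and~\ref{ass:linear} hold, and run Algorithm~\ref{alg:main} with \eqref{eq:param} and \eqref{eq:beta}. If $K<d^2$, then $\Reg(K)\le d\sqrt K$. If $K\ge d^2$, then with probability at least $1-(M+1)\delta$,
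\[
\Reg(K)\le\big(1+\log(|\cS|^2|\cA|)\big)\sqrt K+32\sqrt{K\big(\beta^2d\iota+\log(1/\delta)\big)}.
\]
In both cases, $\Reg(K)=\widetilde O\big((d+\log(|\cS|^2|\cA|))\sqrt K\big)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} implies Theorem~5.1 of \citet{ji2023}, which allows failure probability $(3M+2)\delta$ and an additional term $\widetilde O(d^2)$. The absence of that term is not a better rate, because $\min\{K,d^2\}\le d\sqrt K$. The explicit bound in their appendix also contains a constant multiple of $\beta\sqrt{d\iota K}$, with the same $\beta$ and $\iota$. Thus the simpler proof costs no logarithmic factor.
\end{remark}

\section{Proof Overview}\label{sec:overview}

This section outlines the argument, and the appendices prove every step. Let
\[
\Delta_k=V_{k,1}(s_1)-V_{k,1}^{\pi^k}(s_1)
\]
be the evaluation error in episode $k$. As in \citet{ji2023},
\begin{equation}\label{eq:decomp}
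\Reg(K)=\underbrace{\sum_{k=1}^K\la z^*-z^k,r^k\ra}_{I_1}+\underbrace{\sum_{k=1}^K\Delta_k}_{I_2}+\underbrace{\sum_{k=1}^K\big(\la z^k,r^k\ra-V_{k,1}(s_1)\big)}_{I_3}.
\end{equation}
We work on $\cE$, which has probability at least $1-M\delta$ (Lemma~\ref{lem:conf}).

\paragraph{Bounding $I_1$.}
The comparator $z^*$ lies in every $\cD_k$, so no projection increases the divergence from $z^*$. Telescoping this divergence gives $I_1\le(1+\log(|\cS|^2|\cA|))\sqrt K$ (Theorem~\ref{thm:I1}).

\paragraph{Bounding $I_2$.}
This is the term for which the recursion was used. We attach four quantities to episode $k$:
\begin{equation}\label{eq:quantities}
\begin{aligned}
R_{k,m}&=\sum_{h=1}^Hb_{k,h,m},&
W_k&=\sum_{h=1}^Hv_{k,h,0},\\
T_{k,m}&=\sum_{h=1}^H\frac{\|\bphi_{k,h,m}\|^2_{\hSigma_{k,m}^{-1}}}{\bar\sigma_{k,h,m}^2},\qquad&
Y_k&=\min\Big\{1,\ \beta^2\max_{0\le m<M}4^{-m}T_{k,m}\Big\}.
\end{aligned}
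\end{equation}
The first two are the total bonus and the total variance. The last two measure the information that the episode adds to the regressions. On $\cE_k$, we prove three inequalities.
\begin{enumerate}
\item $\Delta_k\le3\,\EE_k\min\{1,R_{k,0}\}$ (Lemma~\ref{lem:sim}). We unroll the Bellman equation until the accumulated bonus exceeds $1$.
\item $\EE_kW_k\le1$ (Lemma~\ref{lem:var}). Optimism gives $Q_{k,h}\ge\PP V_{k,h+1}$, so $V_{k,h}(s_h^k)$ is a supermartingale in $[0,1]$. Telescoping $V_{k,h}^2$ would leave the bonuses as error terms. We telescope $(1-V_{k,h})^2$ instead. The corresponding terms then have a favorable sign and can be dropped.
\item $\min\{1,R_{k,0}\}^2\le(W_k+13)Y_k$ (Lemma~\ref{lem:level}). The variance at level $m$ is at most $4^m$ times that at level $0$. The weights at level $m$ also involve the bonus at level $m+1$. However, at the level maximizing $4^{-m}R_{k,m}$ we have $R_{k,m+1}\le4R_{k,m}$, so the inequality for that level can be solved on its own.
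\end{enumerate}
Since $\cE_k\in\cF_k$, these inequalities and Cauchy--Schwarz give, on $\cE_k$,
\begin{equation}\label{eq:key}
\Delta_k\le3\,\EE_k\sqrt{(W_k+13)Y_k}\le3\sqrt{14\,\EE_kY_k}.
\end{equation}
The growth of the determinants shows that $\sum_kY_k\le4\beta^2d\iota$. Because $Y_k\in[0,1]$, one scalar concentration bound transfers this to $\sum_k\EE_kY_k$. Hence $I_2=\widetilde O(d\sqrt K)$ (Theorem~\ref{thm:I2}).

\paragraph{Bounding $I_3$.}
The number $\la z^k,r^k\ra$ is the value of $\pi^k$ under kernels generated by $\cC_k$, and $V_{k,1}$ is optimistic for all such kernels. This is the following observation of \citet{ji2023}, which we prove again in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:I3}
On $\cE_k$, if $z^k\in\cD_k$, then $\la z^k,r^k\ra\le V_{k,1}(s_1)$.
\end{lemma}

\section{Conclusion}

We gave a self-contained proof of the horizon-free regret bound for \alg{} that uses no recursion over moments. Its core is \eqref{eq:key}, which bounds the evaluation error of an episode by the square root of the information that the episode is expected to provide. That inequality does not depend on how $\pi^k$ is selected. It may therefore be useful for other algorithms that evaluate their policies by optimistic weighted regression.

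\appendix

\section{Proof of Lemmas in Section~\ref{sec:alg} and Section~\ref{sec:overview}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
(a) Let $b=\hbeta_k\|\bphi_{V_{k,h+1}}(s,a)\|_{\hSigma_{k,0}^{-1}}$. By Cauchy--Schwarz, $|\la\bphi_{V_{k,h+1}}(s,a),\htheta_{k,0}-\btheta\ra|\le b$. The expression that is clipped in \eqref{eq:Q} therefore lies in $[x,x+2b]$. Since $x\ge0$, clipping replaces it by its minimum with $1$.

(b) We omit the indices $k,h$. Let $\mu_m=\la\bphi_m,\btheta^*\ra\in[0,1]$ and $\widehat\mu_m=[\la\bphi_m,\htheta_m\ra]_{[0,1]}$. On $\cE_k$, Cauchy--Schwarz gives $|\widehat\mu_m-\mu_m|\le\min\{1,b_m\}$, and so $|\widehat\mu_m^2-\mu_m^2|\le\min\{1,2b_m\}$. For $m\le M-2$ we have $v_m=\mu_{m+1}-\mu_m^2$. Hence
\[
v_m\le\bar v_m\le v_m+2E_m\le v_m+4b_m+2b_{m+1}.
\]
For $m=M-1$ we have $v_m\le\bar v_m=1$ and $\xi^2\le1$. At every level, the third entry of the maximum in \eqref{eq:sigma} is at most $b_m$, because $\tSigma_{k,h,m}\succeq\hSigma_{k,m}$ and $\gamma^2\le\hbeta_k$. The stated bounds follow.
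\end{proof}

\subsection{Proof of Lemma~\ref{lem:I3}}

\begin{proof}
Let $p_h$ be the kernels of $z^k$, with $p_h(\cdot|s,a)=\PP(\cdot|s,a)$ wherever $z_h^k(s,a)=0$. Each $p_h(\cdot|s,a)$ equals $\la\bphi(\cdot|s,a),\btheta\ra$ for some $\btheta\in\cC_k$. Let $\bar Q_h$ and $\bar V_h$ be the values of $\pi^k$ under $p$ and $r^k$. They lie in $[0,1]$, and $\bar V_1(s_1)=\la z^k,r^k\ra$.

We have $\bar V_{H+1}=V_{k,H+1}=0$. If $\bar V_{h+1}\le V_{k,h+1}$, then Lemma~\ref{lem:step}(a) gives
\[
Q_{k,h}\ge\min\{1,r^k+p_hV_{k,h+1}\}\ge\min\{1,\bar Q_h\}=\bar Q_h.
\]
Averaging over $\pi_h^k$ gives $\bar V_h\le V_{k,h}$, and backward induction finishes the proof.
\end{proof}

\section{Proof of the Main Result}

\subsection{Validity of the confidence sets}

\begin{lemma}\label{lem:conf}
The event $\cE$ has probability at least $1-M\delta$.
\end{lemma}

\begin{proof}
Fix a level $m$. For $t=(k-1)H+h$, put $\cG_{t-1}=\cF_{k,h}$ and
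\[
\xb_t=\frac{\bphi_{k,h,m}}{\bar\sigma_{k,h,m}},\qquad
\eta_t=\ind\{\cE_k\}\,\frac{y_{k,h,m}-\la\bphi_{k,h,m},\btheta^*\ra}{\bar\sigma_{k,h,m}}.
\]
Let $\cG_{KH}=\cF_{K+1}$. We check the hypotheses of Lemma~\ref{lem:bernstein}, in which $\Zb_{t-1}=\tSigma_{k,h,m}$. The vector $\xb_t$ is $\cG_{t-1}$-measurable and $\eta_t$ is $\cG_t$-measurable. Given $\cG_{t-1}$, the variable $\eta_t$ has mean zero, and its second moment is at most $1$ by Lemma~\ref{lem:step}(b). Its numerator lies in $[-1,1]$, so \eqref{eq:sigma} gives $|\eta_t|\,\|\xb_t\|_{\Zb_{t-1}^{-1}}\le\gamma^{-2}=\sqrt d$.

For each $k$, apply that lemma with $n=(k-1)H$, $c=\sqrt d$, $\ell=\ell_k$ and $\Gamma=d\iota_k$, as \eqref{eq:det} permits. Except with probability $e^{-\ell_k}\le\delta/(32k^2)$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{t\le(k-1)H}\eta_t\xb_t\Big\|_{\hSigma_{k,m}^{-1}}\le\sqrt{2d\iota_k}+3\sqrt d\,\ell_k\le\hbeta_k-\sqrt d.
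\end{equation}
So with probability at least $1-M\delta$, \eqref{eq:noise} holds for all $k$ and $m$. On this event we prove $\cE_k$ by induction. If $\cE_j$ holds for all $j<k$, the indicators in \eqref{eq:noise} all equal $1$, and \eqref{eq:ridge} gives
\[
\htheta_{k,m}-\btheta^*=\hSigma_{k,m}^{-1}\Big(\sum_{t\le(k-1)H}\eta_t\xb_t-\lambda\btheta^*\Big).
\]
Since $\|\lambda\btheta^*\|_{\hSigma_{k,m}^{-1}}\le\sqrt\lambda B=\sqrt d$, the triangle inequality yields $\cE_k$.
\end{proof}

\subsection{Bounds for a single episode}

In the next three proofs, $k$ is fixed and mostly omitted from the notation. Recall the quantities in \eqref{eq:quantities}. On $\cE_k$, Lemma~\ref{lem:step}(a) applies with $\btheta=\btheta^*$.

\begin{lemma}\label{lem:sim}
On $\cE_k$, we have $\Delta_k\le3\,\EE_k\min\{1,R_{k,0}\}$.
\end{lemma}

\begin{proof}
Let $e_h=(Q_h-Q_h^\pi)(s_h,a_h)\le1$ and $e_{H+1}=0$. Then $\Delta_k=\EE_ke_1$, and Lemma~\ref{lem:step}(a) gives
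\[
e_h\le2b_{h,0}+[\PP(V_{h+1}-V_{h+1}^\pi)](s_h,a_h)=2b_{h,0}+\EE[e_{h+1}|\cF_{k,h}].
\]
Let $\tau$ be the first $h\in[H]$ with $\sum_{i\le h}b_{i,0}>1$, and let $\tau=H+1$ if there is none. The event $\{h<\tau\}$ belongs to $\cF_{k,h}$. Multiply the display by its indicator, take expectations and sum over $h$. This gives
\[
\Delta_k\le\EE_k\Big[e_\tau+2\sum_{h<\tau}b_{h,0}\Big].
\]
If $R_0\le1$, the bracket equals $2R_0$. Otherwise it is at most $1+2=3$.
\end{proof}

\begin{lemma}\label{lem:var}
On $\cE_k$, we have $\EE_kW_k\le1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}(a), $Q_h\ge\min\{1,r+\PP V_{h+1}\}\ge\PP V_{h+1}$. So $U_h=1-V_h$ satisfies $0\le U_h(s)\le\EE_{a\sim\pi_h(\cdot|s)}[\PP U_{h+1}](s,a)$. Jensen's inequality then gives
\[
\EE_k\big[U_h(s_h)^2\big]\le\EE_k\big[[\PP U_{h+1}](s_h,a_h)^2\big].
\]
Since $\VV V_{h+1}=\VV U_{h+1}=\PP U_{h+1}^2-(\PP U_{h+1})^2$, it follows that
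\[
\EE_kv_{h,0}\le\EE_k\big[U_{h+1}(s_{h+1})^2\big]-\EE_k\big[U_h(s_h)^2\big].
\]
The sum over $h$ telescopes to at most $1$.
\end{proof}

\begin{lemma}\label{lem:level}
On $\cE_k$, we have $\min\{1,R_{k,0}\}^2\le(W_k+13)Y_k$.
\end{lemma}

\begin{proof}
The map $x\mapsto x^{2^m}$ is $2^m$-Lipschitz on $[0,1]$, and $\mathrm{Var}(X)=\frac12\EE[(X-X')^2]$ for an independent copy $X'$ of $X$. Hence $v_{h,m}\le4^mv_{h,0}$. Put $R_M=0$. Sum Lemma~\ref{lem:step}(b) over $h$, using $H\xi^2\le1$ for $m\le M-2$ and $H\le4^{M-1}$ for $m=M-1$. Together with Cauchy--Schwarz, this gives, for every $0\le m<M$,
\[
R_m^2\le\beta^2T_m\sum_{h=1}^H\bar\sigma_{h,m}^2\le\beta^2T_m\big(4^m(W+1)+4R_m+2R_{m+1}\big).
\]
Choose $m<M$ to maximize $4^{-m}R_m$, and call the maximum $\rho$. Then $R_0\le\rho$, $R_m=4^m\rho$ and $R_{m+1}\le4^{m+1}\rho$. Therefore
\[
\rho^2\le\beta^24^{-m}T_m\,(W+1+12\rho).
\]
Dividing by $\max\{1,\rho\}^2$ gives $\min\{1,\rho\}^2\le\beta^24^{-m}T_m(W+13)$. The left side is also at most $W+13$, so it is at most $(W+13)Y_k$.
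\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We bound $I_2$ and $I_1$ in turn.

\begin{theorem}\label{thm:I2}
There is an event $\cE'$ of probability at least $1-\delta$ such that, on $\cE\cap\cE'$,
\[
I_2\le32\sqrt{K\big(\beta^2d\iota+\log(1/\delta)\big)}.
\]
\end{theorem}

\begin{proof}
The matrix $\Ab=\hSigma_{k,m}^{-1/2}(\hSigma_{k+1,m}-\hSigma_{k,m})\hSigma_{k,m}^{-1/2}$ is positive semidefinite with trace $T_{k,m}$. Thus
\[
\det\hSigma_{k+1,m}/\det\hSigma_{k,m}=\det(\Ib+\Ab)\ge1+T_{k,m}.
\]
By \eqref{eq:det} and $\min\{1,x\}\le2\log(1+x)$, we get $\sum_k\min\{1,T_{k,m}\}\le2d\iota$ for each $m$. Using $2M\le\beta^2$,
\[
\sum_{k=1}^KY_k\le\sum_{m=0}^{M-1}(1+4^{-m}\beta^2)\sum_{k=1}^K\min\{1,T_{k,m}\}\le\big(M+\tfrac43\beta^2\big)\,2d\iota\le4\beta^2d\iota.
\]
Apply Lemma~\ref{lem:exp} to $X_k=-Y_k/2$, with $\cG_{k-1}=\cF_k$ and $\ell=\log(1/\delta)$. Since $X_k+X_k^2\le-Y_k/4$, we obtain an event $\cE'$ of probability at least $1-\delta$ on which
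\[
\sum_{k=1}^K\EE_kY_k\le2\sum_{k=1}^KY_k+4\log(1/\delta)\le8\big(\beta^2d\iota+\log(1/\delta)\big).
\]
On $\cE$, Lemmas~\ref{lem:sim}--\ref{lem:level} give \eqref{eq:key} for every $k$. By Cauchy--Schwarz, $I_2\le(126K\sum_k\EE_kY_k)^{1/2}$. The claim follows because $126\cdot8\le32^2$.
\end{proof}

\begin{theorem}\label{thm:I1}
On $\cE$, every projection in \eqref{eq:omd} is well defined, and $I_1\le(1+\log(|\cS|^2|\cA|))\sqrt K$.
\end{theorem}

\begin{proof}
Since $w^1=z^0$ is uniform, $D(z^*,w^1)\le H\log(|\cS|^2|\cA|)$. Suppose $D(z^*,w^k)<\infty$. As $z^*\in\cD_k$, Lemma~\ref{lem:proj} shows that $z^k$ is well defined and that $D(z^*,z^k)\le D(z^*,w^k)$. We have $\alpha r^k\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Also $\la z^k,(r^k)^2\ra\le1/H$, since $z^k$ has total mass $H$. Hence
\begin{align*}
D(z^*,w^{k+1})&=D(z^*,z^k)-\alpha\la z^*,r^k\ra+\la z^k,e^{\alpha r^k}-1\ra\\
&\le D(z^*,w^k)-\alpha\la z^*-z^k,r^k\ra+\alpha^2/H.
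\end{align*}
This is finite, so by induction the inequality holds for all $k\in[K]$. Summing it and using $D\ge0$ gives $I_1\le H\log(|\cS|^2|\cA|)/\alpha+K\alpha/H$. Now substitute $\alpha=H/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $K<d^2$ was settled in Section~\ref{sec:alg}. For $K\ge d^2$, the event $\cE\cap\cE'$ has probability at least $1-(M+1)\delta$ by Lemma~\ref{lem:conf} and Theorem~\ref{thm:I2}. On this event, Theorem~\ref{thm:I1} bounds $I_1$ and shows that $z^k\in\cD_k$ for all $k$. Theorem~\ref{thm:I2} bounds $I_2$, and Lemma~\ref{lem:I3} gives $I_3\le0$. Inserting these bounds into \eqref{eq:decomp} proves the explicit inequality. The rate follows from $\beta=\widetilde O(\sqrt d)$ and $\iota=\log(1+K^2H^2B^2/d^3)$.
\end{proof}

\section{Auxiliary Lemmas}

We use the maximal inequality of \citet{ville1939}: if $(L_t)_{t\ge0}$ is a nonnegative supermartingale with $L_0=1$, then $\Pr(\exists t:L_t\ge x)\le1/x$ for every $x>0$. Below, $(\cG_t)_{t\ge0}$ is a filtration. The first lemma is a standard form of the argument of \citet{freedman1975}.

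\begin{lemma}\label{lem:exp}
Let $X_1,\dots,X_n$ be adapted with $|X_t|\le1$, and let $\ell>0$. With probability at least $1-e^{-\ell}$, for all $t\le n$,
\[
\sum_{i\le t}X_i\le\sum_{i\le t}\EE[X_i+X_i^2|\cG_{i-1}]+\ell.
\]
\end{lemma}

\begin{proof}
Let $A_i=\EE[X_i+X_i^2|\cG_{i-1}]$. From $e^x\le1+x+x^2$ on $[-1,1]$, we get $\EE[e^{X_i}|\cG_{i-1}]\le1+A_i\le e^{A_i}$. Apply Ville's inequality to $L_t=\exp\big(\sum_{i\le t}(X_i-A_i)\big)$.
\end{proof}

The next lemma takes the place of Theorem~4.3 of \citet{zhou2022}.

\begin{lemma}\label{lem:bernstein}
For $t\in[n]$, let $\xb_t\in\RR^d$ be $\cG_{t-1}$-measurable and let $\eta_t\in\RR$ be $\cG_t$-measurable. Put $\Zb_t=\lambda\Ib+\sum_{i\le t}\xb_i\xb_i^\top$. Let $c,\ell\ge1$ and $\Gamma\ge0$ be constants such that, almost surely,
\[
\EE[\eta_t|\cG_{t-1}]=0,\qquad \EE[\eta_t^2|\cG_{t-1}]\le1,\qquad |\eta_t|\,\|\xb_t\|_{\Zb_{t-1}^{-1}}\le c,\qquad \log\det(\Zb_n/\lambda)\le\Gamma.
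\]
Then with probability at least $1-e^{-\ell}$,
\[
\Big\|\sum_{t\le n}\eta_t\xb_t\Big\|_{\Zb_n^{-1}}\le\nu:=\sqrt{2\Gamma}+3c\ell.
\]
\end{lemma}

\begin{proof}
Put $\gb_t=\sum_{i\le t}\eta_i\xb_i$, $N_t=\|\gb_t\|_{\Zb_t^{-1}}^2$, $q_t=\|\xb_t\|_{\Zb_{t-1}^{-1}}^2$ and $u_t=\xb_t^\top\Zb_{t-1}^{-1}\gb_{t-1}$. By the Sherman--Morrison formula,
\[
N_t-N_{t-1}=2\eta_tu_t+\eta_t^2q_t-\frac{(u_t+\eta_tq_t)^2}{1+q_t}=J_t-\frac{u_t^2}{1+q_t},\qquad J_t:=\frac{2\eta_tu_t+\eta_t^2q_t}{1+q_t}.
\]
Let $\kappa=3c\nu\ge9c^2$. On the event $\{N_{t-1}\le\nu^2\}\in\cG_{t-1}$ we have $|u_t|\le\nu\sqrt{q_t}$, and so $|J_t|\le2c\nu+c^2\le\kappa$. Moreover, $\eta_t^2q_t\le c^2$ gives $J_t^2\le\eta_t^2(8u_t^2+2c^2q_t)/(1+q_t)$. On the same event, therefore,
\[
\EE[J_t+J_t^2/\kappa\,|\,\cG_{t-1}]\le\frac{q_t+(8u_t^2+2c^2q_t)/\kappa}{1+q_t}\le\frac{u_t^2+2q_t}{1+q_t}.
\]
Apply Lemma~\ref{lem:exp} to $X_t=\ind\{N_{t-1}\le\nu^2\}J_t/\kappa$. On the resulting event we show by induction that $N_t\le\nu^2$, starting from $N_0=0$. If $N_0,\dots,N_{t-1}\le\nu^2$, all indicators up to time $t$ equal $1$, and the terms in $u_i^2$ cancel:
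\[
N_t=\sum_{i\le t}\Big(J_i-\frac{u_i^2}{1+q_i}\Big)\le\sum_{i\le t}\frac{2q_i}{1+q_i}+\kappa\ell\le2\Gamma+3c\ell\nu\le\nu^2.
\]
The second inequality uses $q_i/(1+q_i)\le\log(1+q_i)=\log(\det\Zb_i/\det\Zb_{i-1})$.
\end{proof}

The last lemma is a weak form of the Pythagorean inequality of \citet{csiszar1975}.

\begin{lemma}\label{lem:proj}
Let $\cD$ be a compact convex set of nonnegative vectors, let $w\ge0$, and let $u\in\cD$ satisfy $D(u,w)<\infty$. Then $D(\cdot,w)$ has a unique minimizer $z$ on $\cD$, and $D(u,z)\le D(u,w)$.
\end{lemma}

\begin{proof}
The function $D(\cdot,w)$ is finite exactly at the points of $\cD$ that vanish wherever $w$ does. These points form a nonempty compact convex set, on which the function is continuous and strictly convex. So $z$ exists and is unique. The one-sided derivative at $z$ in the direction $u-z$ is $\sum_{i:u_i\ne z_i}(u_i-z_i)\log(z_i/w_i)$, and it is nonnegative by minimality. In particular it is not $-\infty$, so $z_i>0$ whenever $u_i>0$. The derivative therefore equals $D(u,w)-D(u,z)-D(z,w)$. Since $D(z,w)\ge0$, the claim follows.
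\end{proof}

\end{document}
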